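# M-stationarity along a Branch for Mathematical Programs with Conic Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow proved that local minimizers of programs with complementarity constraints are M-stationary under an Abadie-type constraint qualification. We extend and sharpen this theorem for equilibrium constraints over $C^2$-cone reducible convex sets, which include polyhedra, second-order cones and semidefinite cones. The M-multiplier can be found among the limits of regular normals along a single convex branch of the linearized constraint, and every direct summand of the critical cone provides such a branch. Under a Guignard-type condition, the resulting system holds exactly if the critical cone is polyhedral, and with arbitrarily small residual otherwise. It also holds exactly whenever the linearized program is calm. For pointed critical cones with nonempty interior, we show that no other branch can be prescribed, that the multiplier cone cannot be replaced by a smaller closed set, and that the Abadie condition alone suffices only in the polyhedral case.

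## 1 Introduction

Let $E$ be a Euclidean space and $C\subseteq E$ a nonempty closed convex set. The subject of this paper is the *mathematical program with equilibrium constraints* (*MPEC*)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& 0\in H(z)+N(G(z),C),
\end{aligned}\tag{1}
$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to E$. If $C$ is a cone with dual cone $C^*$, the last line reads $C\ni G(z)\perp H(z)\in C^*$.

The case $C=\mathbb R^l_+$ is well understood. Following Ye [21], Flegel and Kanzow [7, Theorem 3.9] showed that local minimizers are M-stationary under MPEC-ACQ, an Abadie-type condition. The Guignard-type condition MPEC-GCQ was later found to suffice [8, 9], and Guo and Lin [13] identified the weakest condition that does. Harder [15] strengthened the conclusion. Under MPEC-GCQ one may decide in advance, for each degenerate index, which of the two M-multipliers is to be nonnegative. Taken over all such choices, his conditions are equivalent to linearized B-stationarity; see also Wang and Biegler [20]. For the orthant, therefore, the linearized program contains no further information.

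Less is known for other sets $C$. M-stationarity holds under MPEC-GCQ if $C$ is polyhedral [9]. It holds under calmness for the semidefinite cone (Ding, Sun and Ye [5]) and for the second-order cone (Ye and Zhou [22]), and it remains the target of current algorithms [16]. Gfrerer [11] obtained it for general constraints from MPEC-GCQ and an error bound for the linearized system. There are refinements which use critical directions or auxiliary programs [1, 10, 11, 12], and the one in [10] characterizes linearized B-stationarity for polyhedral constraints. The multiplier cones themselves, however, are large. In the polyhedral case they involve all nested pairs of faces [6]. In the semidefinite case they involve orthogonal matrices, partitions of the degenerate index set and limits of divided differences [5].

We show that a much smaller cone, depending only on the critical cone and the curvature of $C$, always contains a multiplier under each of the hypotheses just listed (Theorem 3.5). For the semidefinite cone, with $\beta$ denoting the common kernel of $G(z^*)$ and $H(z^*)$, the restrictions on the multipliers become

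$$
G(z^*)\lambda^G=\lambda^HH(z^*),\qquad \lambda^G_{\beta\beta}\succeq0,\qquad \lambda^G_{\beta\beta}\lambda^H_{\beta\beta}\lambda^G_{\beta\beta}\succeq0 .
\tag{2}
$$

This is strictly stronger than M-stationarity. In general, there is one such condition for each direct summand of the critical cone. Every face of the orthant is a direct summand, and there we recover Harder's branchwise condition, and with it the theorem of [7]. The new content concerns the other cones, including nonsimplicial polyhedral ones. For pointed cones with nonempty interior we also prove that the result is sharp. In particular, the direct analogue of Harder's theorem, with an arbitrary branch, is false.

The passage to the linearized program is due to Ye [21]. The idea of obtaining an M-multiplier as a convex combination of branch multipliers is taken from Harder [14, 15], who attributes the underlying conjecture to Schinabeck. His arguments use the finitely many branches of the orthant and their product structure. Neither is available here. We use instead a partition of unity on the cone, followed by Brouwer's theorem, in the manner of Browder [4].

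Section 2 computes the required tangent and normal cones and defines the new condition. Section 3 proves an intersection theorem for complementarity cones and deduces the main result. Section 4 establishes sharpness.

As for notation, all norms are Euclidean, $A^T$ is the adjoint of a linear map $A$, and $\Pi_X$ is the projection onto a closed convex set $X$. We write $X^*:=\{y\mid\langle x,y\rangle\ge0\ \forall x\in X\}$. A closed convex cone is *proper* if it is pointed and has nonempty interior. The symmetric $l\times l$ matrices are denoted by $\mathbb S^l$, and the positive semidefinite ones by $\mathbb S^l_+$.

## 2 Preliminaries

For a closed set $X$ and $w\in X$, the *tangent cone* is

$$
T(w,X):=\{d\mid \exists\, t_k\searrow0,\ d^k\to d:\ w+t_kd^k\in X\}.
$$

The elements of $-T(w,X)^*$ are the *regular normals* at $w$. The *limiting normal cone* $N(w,X)$ consists of all limits of regular normals at points $w^k\to w$. For convex $X$ it is the usual normal cone.

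Given a closed convex cone $K$, we put

$$
D_K:=\{(x,y)\in K\times K^*\mid\langle x,y\rangle=0\}.
$$

The equilibrium constraint in (1) says that $(G(z),H(z))$ belongs to

$$
\Omega:=\{(u,v)\mid u\in C,\ -v\in N(u,C)\}.
$$

If $C$ is a cone, then $\Omega=D_C$. We fix a feasible point $z^*$ and write $\bar u:=G(z^*)$ and $\bar v:=H(z^*)$.

**Definition 2.1** *The set $C$ is* $C^2$-cone reducible *at $\bar u$ if there are a closed convex cone $Q\subseteq E$ and a $C^2$ map $\Psi$ from a neighborhood of $\bar u$ to $E$ such that $\Psi(\bar u)=0$, $\Psi'(\bar u)=I$, and $u\in C\Leftrightarrow\Psi(u)\in Q$ for $u$ near $\bar u$.*

The usual definition [3, Definition 3.135] describes $C$ locally as $\Xi^{-1}(Q')$, where $Q'$ is a cone, $\Xi(\bar u)=0$ and $\Xi'(\bar u)$ has a right inverse $R$. It implies ours, with $\Psi(u)=R\,\Xi(u)+(I-R\,\Xi'(\bar u))(u-\bar u)$ and $Q=\Xi'(\bar u)^{-1}Q'$. Polyhedra, second-order cones, semidefinite cones and their products are reducible at every point. In the sense of Definition 2.1, every closed convex cone is reducible at the origin.

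**We assume throughout that $C$ is $C^2$-cone reducible at $\bar u$**, and we fix $\Psi$. Then $Q=T(\bar u,C)$. The *critical cone* $K$ and the self-adjoint *curvature operator* $\Sigma$ are

$$
K:=Q\cap\bar v^\perp,\qquad \Sigma:=-\nabla^2\langle\bar v,\Psi\rangle(\bar u).
$$

We also set $\Gamma(x,y):=(x,y+\Sigma x)$. The next result is a form of the known formula for the directional derivative of the projection [2]. We include its short proof.

**Proposition 2.2** *It holds that $T((\bar u,\bar v),\Omega)=\Gamma^{-1}D_K$.*

**Proof.** Near $\bar u$ we have $N(u,C)=\Psi'(u)^TN(\Psi(u),Q)$. Hence the local $C^1$ diffeomorphism $(u,v)\mapsto(\Psi(u),\Psi'(u)^{-T}v)$ carries $\Omega$ to $D_Q$. It maps $(\bar u,\bar v)$ to $(0,\bar v)$ and has derivative $\Gamma$ there. It remains to show that $T((0,\bar v),D_Q)=D_K$.

By Moreau's decomposition, $(a,b)\in D_Q$ if and only if $b=\Pi_{Q^*}(b-a)$. At a point of a closed convex set, the projection onto the set is directionally differentiable, and its derivative is the projection onto the tangent cone [23]. Here $T(\bar v,Q^*)=K^*$. Since projections are Lipschitz continuous, every tangent vector $(x,y)$ satisfies $y=\Pi_{K^*}(y-x)$, that is, $(x,y)\in D_K$.

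Conversely, let $(x,y)\in D_K$. Put $b_t:=\Pi_{Q^*}(\bar v+t(y-x))$ and $a_t:=b_t-\bar v-t(y-x)$. Then $(a_t,b_t)\in D_Q$ and $(a_t,b_t)=(0,\bar v)+t(x,y)+o(t)$. $\square$

We write the constraints of (1) as $\Phi(z)\in\mathcal W$, where

$$
\Phi:=(-g,-h,G,H),\qquad \mathcal W:=\mathbb R^m_+\times\{0\}\times\Omega .
$$

Let $A:=\Phi'(z^*)$ and $P:=\{q\in\mathbb R^m\mid q_i\ge0\text{ if }g_i(z^*)=0\}$. As the first two factors of $\mathcal W$ are convex, Proposition 2.2 gives

$$
\mathcal D:=T(\Phi(z^*),\mathcal W)=P\times\{0\}\times\Gamma^{-1}D_K .
$$

Let $\mathcal T(z^*)$ be the tangent cone to the feasible set, and let $\mathcal T^{lin}(z^*):=\{d\mid Ad\in\mathcal D\}$. For $C=\mathbb R^l_+$, the latter is the MPEC-linearized tangent cone of [7].

**Definition 2.3** MPEC-ACQ *holds at $z^*$ if $\mathcal T(z^*)=\mathcal T^{lin}(z^*)$.* MPEC-GCQ *holds at $z^*$ if $\mathcal T(z^*)^*=\mathcal T^{lin}(z^*)^*$.*

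The point $z^*$ is *M-stationary* if some $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ satisfies

$$
0=\nabla f(z^*)+g'(z^*)^T\lambda^g+h'(z^*)^T\lambda^h-G'(z^*)^T\lambda^G-H'(z^*)^T\lambda^H,
\tag{3}
$$

$$
\lambda^g\ge0,\qquad g(z^*)^T\lambda^g=0,
\tag{4}
$$

and $-(\lambda^G,\lambda^H)\in N((\bar u,\bar v),\Omega)$. In our notation, (3) is $\nabla f(z^*)=A^T\lambda$ and (4) is $\lambda^g\in P^*$.

For a subspace $L\subseteq E$, we call the convex cone $(K\cap L)\times(K^*\cap L^\perp)$ a *branch* of $D_K$. The branches cover $D_K$. Our condition admits only those normals which arise on one given branch.

**Definition 2.4** *For a subspace $L\subseteq E$, let*

$$
M_L(K):=\operatorname{cl}\bigcup\big\{T(w,D_K)^*\ \big|\ w\in(K\cap L)\times(K^*\cap L^\perp)\big\}.
$$

*The point $z^*$ is* M-stationary along $L$ *if some $\lambda$ satisfies (3), (4) and*

$$
(\lambda^G-\Sigma\lambda^H,\ \lambda^H)\in M_L(K).
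\tag{5}
$$

**Remark.** Such a $\lambda$ is an M-multiplier. Indeed, $-M_L(K)\subseteq N(0,D_K)$ because $D_K$ is a cone, and the left-hand side of (5) equals $\Gamma^{-T}(\lambda^G,\lambda^H)$. Hence $-(\lambda^G,\lambda^H)\in N(0,\Gamma^{-1}D_K)$. The claim now follows from Proposition 2.2 and the general inclusion $N(0,T(w,X))\subseteq N(w,X)$, see [19, Proposition 6.27(a)].

The rest of this section applies to any closed convex cone $K\subseteq E$. For $x\in K$ we write $F_x:=K^*\cap x^\perp$. This face of $K^*$ is the dual cone of $K-\mathbb R_+x$, so that

$$
F_x^*=\operatorname{cl}(K-\mathbb R_+x).
\tag{6}
$$

**Proposition 2.5**

(a) *If $(x,y)\in D_K$ and $(U,V)\in T((x,y),D_K)^*$, then $\langle U,x\rangle=\langle V,y\rangle=0$.*

(b) *For $x\in K$, we have $T((x,0),D_K)^*=F_x\times F_x^*$. In particular, $T(0,D_K)^*=K^*\times K$.*

**Proof.** (a) The vectors $(\pm x,0)$ and $(0,\pm y)$ are tangent to $D_K$ at $(x,y)$.

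(b) The convex sets $K\times\{0\}$ and $\{x\}\times F_x$ lie in $D_K$, which gives "$\subseteq$". For the converse, let $(U,V)\in F_x\times F_x^*$, and let $(x+t_k\xi^k,t_k\eta^k)\in D_K$ with $t_k\searrow0$ and $(\xi^k,\eta^k)\to(\xi,\eta)$. Then $t_k\langle U,\xi^k\rangle=\langle U,x+t_k\xi^k\rangle\ge0$. Moreover, $\eta^k\in K^*$ and $\langle x+t_k\xi^k,\eta^k\rangle=0$, so $\eta\in F_x$. Thus $\langle U,\xi\rangle+\langle V,\eta\rangle\ge0$. $\square$

Part (b), together with the symmetry between $K$ and $K^*$, yields

$$
M_E(K)=\operatorname{cl}\bigcup_{x\in K}F_x\times F_x^*,\qquad
M_{\{0\}}(K)=\operatorname{cl}\bigcup_{y\in K^*}(K\cap y^\perp)^*\times(K\cap y^\perp).
\tag{7}
$$

**Definition 2.6** *A subspace $L$* splits *$K$ if it has a complement $L'$, not necessarily orthogonal, such that $K=(K\cap L)+(K\cap L')$.*

The subspaces $E$ and $\{0\}$ split every cone. The following lemma reduces any splitting subspace to the whole space.

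**Lemma 2.7** *Let $L$ split $K$. Then there are a closed convex cone $\tilde K$ in a Euclidean space $\tilde E$ and a linear bijection $J:E\times E\to\tilde E\times\tilde E$ such that*

$$
JD_K=D_{\tilde K},\qquad M_L(K)=J^TM_{\tilde E}(\tilde K).
$$

*If $K$ is proper, so is $\tilde K$.*

**Proof.** Let $K_1:=K\cap L$ and $K_2:=K\cap L'$, with dual cones taken in $L$ and $L'$, respectively. Write $x=x_1+x_2$ with $x_1\in L$ and $x_2\in L'$, and put $y_1:=\Pi_Ly$ and $y_2:=\Pi_{L'}y$. The map $y\mapsto(y_1,y_2)$ is a bijection from $E$ to $L\times L'$, and $\langle x,y\rangle=\langle x_1,y_1\rangle+\langle x_2,y_2\rangle$. Hence $(x,y)\in D_K$ if and only if $(x_i,y_i)\in D_{K_i}$ for $i=1,2$. Set

$$
\tilde E:=L\times L',\qquad\tilde K:=K_1\times K_2^*,\qquad J(x,y):=\big((x_1,y_2),(y_1,x_2)\big).
$$

Then $JD_K=D_{\tilde K}$ and $J(L\times L^\perp)=\tilde E\times\{0\}$. The formula for $M_L(K)$ follows from $T(w,D_K)^*=J^TT(Jw,D_{\tilde K})^*$. If $K$ is proper, then $K_1$, $K_2$ and $K_2^*$ are proper in their respective spaces. $\square$

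## 3 M-stationarity along a branch

We begin with the geometric fact on which the main result rests.

**Theorem 3.1** *Let $K\subseteq E$ be a closed convex cone, and let $\Lambda\subseteq E\times E$ be compact and convex. Suppose that for each $(x,y)\in D_K$ there is $(U,V)\in\Lambda$ with $\langle U,x\rangle+\langle V,y\rangle\ge0$. Then $\Lambda\cap M_L(K)\neq\emptyset$ for every subspace $L$ that splits $K$.*

**Proof.** By Lemma 2.7, we may replace $K$ and $\Lambda$ by $\tilde K$ and $J^{-T}\Lambda$, and so assume that $L=E$. Fix $\varepsilon>0$, and let $X:=\{x\in K\mid\|x\|\le1\}$.

For $a\in X$, the closed convex cone $B_a:=\mathbb R_+a\times F_a$ lies in $D_K$. If $\Lambda$ did not meet $B_a^*$, strict separation would give an element of $B_a^{**}=B_a$ whose inner product with every element of $\Lambda$ is negative. This is excluded by the hypothesis. Hence there is $(U^a,V^a)\in\Lambda$ with

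$$
\langle U^a,a\rangle\ge0,\qquad V^a\in F_a^* .
$$

By (6), there are $k^a\in K$ and $t_a\ge0$ with $\|V^a-k^a+t_aa\|<\varepsilon$. The set

$$
O_a:=\{x\in X\mid\langle U^a,x\rangle>-\varepsilon,\ \|V^a-k^a+t_ax\|<\varepsilon\}
$$

is open in $X$ and contains $a$. Since $k^a-t_ax\in F_x^*$, we have $\operatorname{dist}(V^a,F_x^*)<\varepsilon$ for all $x\in O_a$.

Choose a finite subcover $O_{a_1},\dots,O_{a_s}$ of $X$ and a continuous partition of unity $\varphi_1,\dots,\varphi_s$ subordinate to it. Define the continuous map

$$
(U(x),V(x)):=\sum_{j=1}^s\varphi_j(x)\,(U^{a_j},V^{a_j})\in\Lambda .
$$

As $F_x^*$ is convex, we obtain

$$
\langle U(x),x\rangle>-\varepsilon,\qquad\operatorname{dist}(V(x),F_x^*)<\varepsilon\qquad\forall x\in X.
\tag{8}
$$

By Brouwer's theorem, the map $x\mapsto\Pi_X(x-U(x)-\varepsilon x)$ has a fixed point $x\in X$. It satisfies

$$
\langle U(x)+\varepsilon x,\ x'-x\rangle\ge0\qquad\forall x'\in X.
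\tag{9}
$$

Taking $x'=0$ and using (8), we get $\varepsilon\|x\|^2\le-\langle U(x),x\rangle<\varepsilon$. Thus $\|x\|<1$, and by convexity (9) extends to all $x'\in K$. Since $K$ is a cone, this means that $U(x)+\varepsilon x\in F_x$.

It follows that $(U(x),V(x))\in\Lambda$ has distance less than $2\varepsilon$ from $F_x\times F_x^*\subseteq M_E(K)$. Since $\varepsilon$ was arbitrary, the compact set $\Lambda$ meets the closed set $M_E(K)$. $\square$

Theorem 3.1 turns a penalty inequality for the linearized program into a multiplier.

**Proposition 3.2** *Suppose that, for some $\varepsilon,\kappa\ge0$,*

$$
\nabla f(z^*)^Td+\varepsilon\|d\|+\kappa\operatorname{dist}(Ad,\mathcal D)\ge0\qquad\forall d\in\mathbb R^n .
\tag{10}
$$

*If $L$ splits the critical cone, then some $\lambda$ satisfies (4), (5), $\|\lambda\|\le\kappa$ and $\|\nabla f(z^*)-A^T\lambda\|\le\varepsilon$.*

**Proof.** The set

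$$
\Lambda_0:=\{\lambda\mid\lambda^g\in P^*,\ \|\lambda\|\le\kappa,\ \|\nabla f(z^*)-A^T\lambda\|\le\varepsilon\}
$$

is compact and convex. So is its image $\Lambda$ under $\lambda\mapsto\Gamma^{-T}(\lambda^G,\lambda^H)$.

Let $w\in D_K$. The closed convex cone $B:=P\times\{0\}\times\mathbb R_+\Gamma^{-1}w$ is contained in $\mathcal D$. Hence (10) remains true with $B$ in place of $\mathcal D$. It then says that $d=0$ minimizes a finite convex function. The subdifferential of $\operatorname{dist}(\cdot,B)$ at $0$ is $\{-\lambda\mid\lambda\in B^*,\ \|\lambda\|\le1\}$. The sum and chain rules of convex analysis therefore provide some $\lambda\in\Lambda_0\cap B^*$, and this $\lambda$ satisfies $\langle\Gamma^{-T}(\lambda^G,\lambda^H),w\rangle\ge0$.

Thus Theorem 3.1 applies to $\Lambda$, and some $\lambda\in\Lambda_0$ satisfies (5). $\square$

We next give conditions under which (10) holds with $\varepsilon=0$. The first notion below is that of [7, Definition 3.3].

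**Definition 3.3** *The program (1) is* MPEC-calm *at $z^*$ with constant $\kappa$ if $f(z^*)\le f(z)+\kappa\|\pi\|$ for all $(z,\pi)$ near $(z^*,0)$ with $\Phi(z)+\pi\in\mathcal W$. It is* linearly calm *at $z^*$ with constant $\kappa$ if (10) holds with $\varepsilon=0$.*

**Proposition 3.4** *Each of the following conditions implies linear calmness at $z^*$:*

(a) *the program is MPEC-calm at $z^*$ (the constant is then preserved);*

(b) *$\nabla f(z^*)\in\mathcal T^{lin}(z^*)^*$, and $K$ is polyhedral;*

(c) *$\nabla f(z^*)\in\mathcal T^{lin}(z^*)^*$, and there is $\nu>0$ with $\operatorname{dist}(d,\mathcal T^{lin}(z^*))\le\nu\operatorname{dist}(Ad,\mathcal D)$ for all $d$.*

**Proof.** (a) Let $d\in\mathbb R^n$ and $\tau\in\mathcal D$. Choose $t_k\searrow0$ and $\tau^k\to\tau$ with $\Phi(z^*)+t_k\tau^k\in\mathcal W$. Apply calmness to $z^*+t_kd$ and

$$
\pi^k:=\Phi(z^*)+t_k\tau^k-\Phi(z^*+t_kd)=t_k(\tau-Ad)+o(t_k).
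$$

Dividing by $t_k$ and passing to the limit gives $\nabla f(z^*)^Td+\kappa\|\tau-Ad\|\ge0$. Now minimize over $\tau$.

(b) There are only finitely many faces $F_x$, and $D_K$ is the union of the sets $(K\cap F_x^\perp)\times F_x$. Hence $\mathcal D$ is a finite union of convex polyhedral cones $B_j$. For each $j$, Farkas' lemma gives $\lambda^j\in B_j^*$ with $\nabla f(z^*)=A^T\lambda^j$. For all $d$ and all $\tau\in B_j$, it follows that

$$
\nabla f(z^*)^Td\ge\langle\lambda^j,Ad-\tau\rangle\ge-\|\lambda^j\|\,\|Ad-\tau\| .
$$

So $\kappa:=\max_j\|\lambda^j\|$ works.

(c) We have $\nabla f(z^*)^Td\ge-\|\nabla f(z^*)\|\operatorname{dist}(d,\mathcal T^{lin}(z^*))$, so $\kappa:=\nu\|\nabla f(z^*)\|$ works. $\square$

This brings us to the main theorem.

**Theorem 3.5** *Let $z^*$ be a local minimizer of (1), and let $C$ be $C^2$-cone reducible at $G(z^*)$. Let $L$ be any subspace that splits the critical cone $K$, for instance $L=E$ or $L=\{0\}$.*

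(a) *If MPEC-GCQ holds at $z^*$, then for every $\varepsilon>0$ some $\lambda$ satisfies (4) and (5) exactly, and (3) with a residual of norm at most $\varepsilon$.*

(b) *If MPEC-GCQ holds at $z^*$ and $K$ is polyhedral, then $z^*$ is M-stationary along $L$.*

(c) *If (1) is linearly calm at $z^*$ with constant $\kappa$, then $z^*$ is M-stationary along $L$, with a multiplier of norm at most $\kappa$.*

**Proof.** Part (c) is Proposition 3.2 with $\varepsilon=0$.

Local optimality gives $\nabla f(z^*)\in\mathcal T(z^*)^*$. Under MPEC-GCQ, we therefore have $\nabla f(z^*)\in\mathcal T^{lin}(z^*)^*$. Part (b) now follows from (c) and Proposition 3.4(b).

For (a), consider the compact set of unit vectors $d$ with $\nabla f(z^*)^Td\le-\varepsilon$. It is disjoint from $\mathcal T^{lin}(z^*)$, so there is $\delta>0$ with $\operatorname{dist}(Ad,\mathcal D)\ge\delta$ on this set. With $\kappa:=\|\nabla f(z^*)\|/\delta$, inequality (10) holds for all unit vectors, and hence for all $d$ by homogeneity. Proposition 3.2 completes the proof. $\square$

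We now make condition (5) explicit. A polyhedral cone has finitely many faces, so the closures in (7) can be dropped. The choice $L=\{0\}$ gives the following.

**Corollary 3.6** *Let $C$ be polyhedral, and let $z^*$ be a local minimizer at which MPEC-GCQ holds. Then (3) and (4) have a solution such that $\lambda^H\in K$ and $\langle\lambda^G,\cdot\rangle$ is nonnegative on the smallest face of $K$ containing $\lambda^H$.*

By comparison, M-stationarity only says that $(\lambda^G,\lambda^H)\in(F_1-F_2)^*\times(F_1-F_2)$ for some faces $F_2\subseteq F_1$ of $K$, see [6]. Corollary 3.6 shows that $F_2$ can always be taken to be the smallest face of $K$.

For $C=\mathbb R^l_+$, let $\beta:=\{i\mid\bar u_i=\bar v_i=0\}$. For any $\delta\subseteq\beta$, the subspace $L=\{x\mid x_{\beta\setminus\delta}=0\}$ splits $K$. By Lemma 2.7 and (7), condition (5) is then the usual M-condition together with $\lambda^G_\delta\ge0$ and $\lambda^H_{\beta\setminus\delta}\ge0$. This is Harder's condition [15]. In particular, Theorem 3.5(b) contains [7, Theorem 3.9].

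For $C=\mathbb S^l_+$, choose an orthonormal basis in which $\bar u=\operatorname{diag}(a)$ and $\bar v=\operatorname{diag}(b)$, and let

$$
\alpha:=\{i\mid a_i=0<b_i\},\qquad\beta:=\{i\mid a_i=b_i=0\},\qquad\gamma:=\{i\mid a_i>0=b_i\}.
$$

**Corollary 3.7** *Let $C=\mathbb S^l_+$, and let $z^*$ be a local minimizer at which (1) is linearly calm, for example MPEC-calm. Then (3) and (4) have a solution that satisfies (2). They also have a solution, possibly a different one, with*

$$
G(z^*)\lambda^G=\lambda^HH(z^*),\qquad\lambda^H_{\beta\beta}\succeq0,\qquad\lambda^H_{\beta\beta}\lambda^G_{\beta\beta}\lambda^H_{\beta\beta}\succeq0 .
$$

*Both are M-multipliers. If MPEC-GCQ is assumed instead of linear calmness, the two existence statements hold with an arbitrarily small residual in (3).*

**Proof.** Put $\omega:=\alpha\cup\beta$. Let $\Psi(X)$ be the matrix $X-\bar u$ with its $\omega\omega$ block replaced by the Schur complement $X_{\omega\omega}-X_{\omega\gamma}X_{\gamma\gamma}^{-1}X_{\gamma\omega}$. Then Definition 2.1 holds with $Q=\{X\mid X_{\omega\omega}\succeq0\}$. We find

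$$
(\Sigma X)_{ij}=(\Sigma X)_{ji}=\frac{b_j}{a_i}X_{ij}\qquad(i\in\gamma,\ j\in\alpha),
$$

and all other entries of $\Sigma X$ vanish. Moreover,

$$
K=\{X\mid X_{\omega\alpha}=0,\ X_{\beta\beta}\succeq0\},\qquad
K^*=\{U\mid U_{\gamma\gamma}=0,\ U_{\gamma\omega}=0,\ U_{\beta\beta}\succeq0\}.
$$

For $X\in K$ and $Z:=\ker X_{\beta\beta}$, this gives

$$
\begin{aligned}
F_X&=\{U\in K^*\mid\operatorname{range}U_{\beta\beta}\subseteq Z\},\\
F_X^*&=\{V\mid V_{\omega\alpha}=0,\ \xi^TV_{\beta\beta}\xi\ge0\ \forall\xi\in Z\}.
\end{aligned}
$$

Every subspace $Z$ occurs. Hence the first union in (7) consists of the pairs $(U,V)$ with

$$
U\in K^*,\qquad V_{\omega\alpha}=0,\qquad U_{\beta\beta}V_{\beta\beta}U_{\beta\beta}\succeq0 .
$$

This set is closed. For $(U,V)=(\lambda^G-\Sigma\lambda^H,\lambda^H)$, its linear equations say precisely that $a_i\lambda^G_{ij}=\lambda^H_{ij}b_j$ for all $i,j$. Thus (5) with $L=E$ is (2). The second union in (7) is computed in the same way, with the two $\beta\beta$ blocks exchanging roles. Now apply Theorem 3.5. $\square$

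If $C$ is a second-order cone and $\bar u=\bar v=0$, the faces $F_x$ are $C$, its boundary rays, and $\{0\}$. Condition (5) with $L=E$ then reads

$$
\lambda^G,\lambda^H\in C\qquad\text{or}\qquad\lambda^G\in\operatorname{bd}C,\ \ \langle\lambda^G,\lambda^H\rangle\ge0 .
$$

The next two examples show that, compared with M-stationarity under calmness, Corollary 3.7 has a strictly stronger conclusion and a strictly weaker hypothesis.

**Example 3.8** For $X,Y\in\mathbb S^2$, consider

$$
\min\ -X_{22}-Y_{11}\quad\text{s.t.}\quad\operatorname{tr}X-\operatorname{tr}Y=0,\quad0\preceq X\perp Y\succeq0 .
$$

The origin is not a local minimizer. There, the solutions of (3) are

$$
\lambda^G=\operatorname{diag}(\sigma,\sigma-1),\qquad\lambda^H=\operatorname{diag}(-1-\sigma,-\sigma),\qquad\sigma=\lambda^h\in\mathbb R .
$$

By Proposition 2.2, tangent vectors to $\Omega$ at $(\operatorname{diag}(1,0),\operatorname{diag}(0,1))$ satisfy $X_{22}=Y_{11}=0$. Since $\Omega$ is a cone, $\sigma=0$ therefore gives an M-multiplier. The origin is also a KKT point of the two convex programs obtained by fixing $Y=0$ or $X=0$, as $\sigma=\pm1$ shows. Nevertheless, (2) rejects it: $\lambda^G\succeq0$ forces $\sigma\ge1$, and then $(\lambda^G\lambda^H\lambda^G)_{11}<0$.

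**Example 3.9** For $(s,t,X)\in\mathbb R\times\mathbb R\times\mathbb S^l$, consider

$$
\min\ t-\operatorname{tr}X\quad\text{s.t.}\quad-s^2\le t\le s^2,\quad t^3=0,\quad0\preceq X\perp X\succeq0 .
$$

The feasible set and $\mathcal T^{lin}(0)$ both equal the $s$-axis, and the origin is a minimizer. The points $(s,-s^2,0)$ show that MPEC-calmness fails. The function $\operatorname{dist}(Ad,\mathcal D)$ is positively homogeneous, does not depend on the $s$-component of $d$, and vanishes only on the $s$-axis. Hence Proposition 3.4(c) applies. Equation (3) requires $\lambda^G+\lambda^H=-I$, and (2) selects $(\lambda^G,\lambda^H)=(0,-I)$.

## 4 Sharpness

In this section $K\subseteq E$ is a proper cone. By a *linear model over $K$* we mean a program (1) with $C=K$ and linear $f,g,h,G,H$, considered at $z^*=0$. Its critical cone is $K$, and we take $\Psi=I$, so that $\Sigma=0$. Its feasible set is a closed cone which coincides with both $\mathcal T(0)$ and $\mathcal T^{lin}(0)$. Hence MPEC-ACQ holds. If the model is MPEC-calm, then the origin is a global minimizer by homogeneity.

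We first show that Theorem 3.5 covers every branch that can be prescribed.

**Theorem 4.1** *Let $K$ be proper, and let $L$ be a subspace that does not split $K$. Then there is an MPEC-calm linear model over $K$ whose minimizer $0$ is not M-stationary along $L$.*

**Proof.** Call a unit vector $r\in K$ *exposed* if $K\cap U^\perp=\mathbb R_+r$ for some $U\in K^*$. By Straszewicz's theorem [18, Corollary 18.7.1], a proper cone is the closed convex cone generated by its exposed vectors. We claim that there are exposed vectors

$$
r\in K\setminus L,\qquad s\in K^*\setminus L^\perp\qquad\text{with}\qquad\langle r,s\rangle>0 .
\tag{11}
$$

Let $L'$ be the span of the exposed vectors of $K$ outside $L$. Let $L''$ be the span of the exposed vectors of $K^*$ outside $L^\perp$. Then $L+L'=E=L^\perp+L''$. If (11) fails, then $L'\perp L''$. In that case $L\cap L'$ is orthogonal to $L^\perp+L''=E$, so $L'$ is a complement of $L$. The convex cone $(K\cap L)+(K\cap L')$ is then closed and contains all exposed vectors of $K$, so it equals $K$. This contradicts the assumption on $L$, and (11) follows.

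Let $\hat U\in K^*$ expose $r$, and let $\hat V\in K$ expose $s$. For sufficiently small $\delta>0$, the following statements hold.

(i) $\langle\hat U,x\rangle>\delta$ for all unit vectors $x\in K\cap L$, and $\langle\hat V,y\rangle>\delta$ for all unit vectors $y\in K^*\cap L^\perp$.

(ii) Every $(x,y)\in D_K$ satisfies $\langle\hat U,x\rangle\ge\delta\|x\|$ or $\langle\hat V,y\rangle\ge\delta\|y\|$.

Statement (i) follows by compactness. If (ii) failed for a sequence $\delta_k\searrow0$, there would be orthogonal unit vectors $x^k\in K$ and $y^k\in K^*$ with $\langle\hat U,x^k\rangle\to0$ and $\langle\hat V,y^k\rangle\to0$. Then $x^k\to r$ and $y^k\to s$, contradicting $\langle r,s\rangle>0$.

For $\theta\in[0,1]$, put

$$
U^\theta:=\hat U-\theta\delta r,\qquad V^\theta:=\hat V-(1-\theta)\delta s,\qquad
\ell_\theta(x,y):=\langle U^\theta,x\rangle+\langle V^\theta,y\rangle .
$$

By (ii), $\max\{\ell_0,\ell_1\}\ge0$ on $D_K$. Consider the linear model

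$$
\min_{x,y,t}\ t\quad\text{s.t.}\quad\ell_0(x,y)\le t,\quad\ell_1(x,y)\le t,\quad(x,y)\in D_K .
$$

If its constraints hold after a perturbation $\pi$, then $\operatorname{dist}((x,y),D_K)\le\|\pi\|$ and $t\ge\max\{\ell_0,\ell_1\}(x,y)-\|\pi\|$. Since $\max\{\ell_0,\ell_1\}$ is Lipschitz continuous, the model is MPEC-calm. Every solution of (3) and (4) has $(\lambda^G,\lambda^H)=(U^\theta,V^\theta)$ for some $\theta\in[0,1]$.

Suppose that $(U^\theta,V^\theta)$ is a limit of pairs $(U_k,V_k)\in T(w^k,D_K)^*$ with $w^k\in(K\cap L)\times(K^*\cap L^\perp)$. By (i) and compactness, for large $k$ the functional $U_k$ is positive on $(K\cap L)\setminus\{0\}$, and $V_k$ is positive on $(K^*\cap L^\perp)\setminus\{0\}$. Proposition 2.5(a) gives $w^k=0$, and part (b) then gives $(U^\theta,V^\theta)\in K^*\times K$. This is impossible, because $\langle U^\theta,r\rangle+\langle V^\theta,s\rangle=-\delta$. $\square$

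Next we show that, for a splitting subspace, no part of the multiplier cone is superfluous.

**Theorem 4.2** *Let $K$ be proper, let $L$ split $K$, and let $\mathcal S\subsetneq M_L(K)$ be closed. Then there is an MPEC-calm linear model over $K$ for which no solution of (3) and (4) has $(\lambda^G,\lambda^H)\in\mathcal S$.*

**Proof.** Composing $(G,H)$ with the map $J^{-1}$ of Lemma 2.7 turns a calm linear model over $\tilde K$ into one over $K$, and it transforms the multipliers by $J^T$. We may therefore assume that $L=E$.

Since $\mathcal S$ is closed, (7) provides $x^0\in K$ and $(U^0,V^0)\in(F\times F^*)\setminus\mathcal S$, where $F:=F_{x^0}$. We move $U^0$ slightly within $F$ and add to $V^0$ a small element of $\operatorname{int}K$. In this way we may assume that $U^0$ lies in the relative interior of $F$ and that $V^0$ is positive on $F\setminus\{0\}$.

Let $\Pi$ be the projection onto the subspace $F^\perp$, which contains $x^0$. There are $c,c'>0$ such that

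$$
\langle U^0,x\rangle\ge c\|x-\Pi x\|\quad\forall x\in K,\qquad
\langle V^0,y\rangle\ge c\|y\|-c'\|\Pi y\|\quad\forall y\in K^* .
\tag{12}
$$

The first estimate holds because, for small $c$, we have $U^0-cv\in F\subseteq K^*$ for all unit vectors $v\in\operatorname{span}F$. For the second, decrease $c$ until $\langle V^0,y\rangle>c$ for all unit vectors $y\in F$. Since $K^*\cap\operatorname{span}F=F$, the function $\|\Pi y\|$ is bounded away from zero on the compact set of unit vectors $y\in K^*$ with $\langle V^0,y\rangle\le c$. Hence a sufficiently large $c'$ works.

With $\rho:=(c'/(2c))^2$, consider the linear model

$$
\begin{aligned}
\min_{x,y,t}\quad&f:=\langle U^0,x\rangle+\langle V^0,y\rangle\\
\text{s.t.}\quad&-t\le0,\qquad h:=\Pi(x-\rho y)-tx^0=0,\qquad(x,y)\in D_K,
\end{aligned}
$$

where $h$ takes values in $F^\perp$. Let $(x,y)\in D_K$ and $t\ge0$, with $h$ not necessarily zero. Then

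$$
0=\langle x,y\rangle=\langle x-\Pi x,y\rangle+\rho\|\Pi y\|^2+t\langle x^0,y\rangle+\langle h,\Pi y\rangle .
$$

As $t\langle x^0,y\rangle\ge0$, we get $\rho\|\Pi y\|^2\le\|x-\Pi x\|\,\|y\|+\|h\|\,\|\Pi y\|$. Consequently,

$$
\|\Pi y\|\le\frac{\|h\|}{\rho}+\sqrt{\frac{\|x-\Pi x\|\,\|y\|}{\rho}}
\le\frac{\|h\|}{\rho}+\frac{c}{c'}\big(\|x-\Pi x\|+\|y\|\big).
$$

Together with (12), this yields $f\ge-(c'/\rho)\|h\|$ on $D_K\times\mathbb R_+$. A point that satisfies the constraints after a perturbation $\pi$ has $\|h\|\le\|\pi\|$ and lies within distance $\|\pi\|$ of $D_K\times\mathbb R_+$. Since $f$ and $h$ are linear, the model is MPEC-calm.

Conditions (3) and (4) read

$$
\lambda^G=U^0+\lambda^h,\qquad\lambda^H=V^0-\rho\lambda^h,\qquad\lambda^h\in F^\perp,\qquad\langle\lambda^h,x^0\rangle=-\lambda^g\le0 .
$$

Suppose that $(\lambda^G,\lambda^H)\in M_E(K)$. Then $\lambda^G\in K^*$, so $0\le\langle\lambda^G,x^0\rangle=\langle\lambda^h,x^0\rangle\le0$. Thus $\lambda^G\in F$, and $\lambda^h=\lambda^G-U^0\in F^\perp\cap\operatorname{span}F=\{0\}$. Hence $(\lambda^G,\lambda^H)=(U^0,V^0)\notin\mathcal S$. $\square$

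Finally, polyhedrality cannot be removed from Theorem 3.5(b). The obstruction is the familiar failure of Farkas' lemma for cones with nonclosed linear images.

**Theorem 4.3** *Let $K$ be proper and not polyhedral. Then there is a linear model over $K$ for which $0$ is a global minimizer that satisfies MPEC-ACQ but is not M-stationary.*

**Proof.** A closed convex cone all of whose linear images are closed is polyhedral (Mirkil [17]). Since $K^*$ is not polyhedral, there are a linear map $B:E\to\mathbb R^q$ and a vector $c\in\operatorname{cl}(BK^*)\setminus BK^*$. Choose $e\in\operatorname{int}K$ and consider

$$
\min_{\xi,y}\ c^T\xi+\langle e,y\rangle\quad\text{s.t.}\quad(B^T\xi,y)\in D_K .
$$

Both terms of the objective are nonnegative on the feasible set, so $0$ is a global minimizer. Equation (3) says that $B\lambda^G=c$ and $\lambda^H=e$.

An M-multiplier would be a limit of pairs $(U_k,V_k)\in T((x^k,y^k),D_K)^*$. For large $k$ we would have $V_k\in\operatorname{int}K$, so Proposition 2.5 would give first $y^k=0$ and then $U_k\in K^*$. Hence $\lambda^G\in K^*$ and $c\in BK^*$, a contradiction. $\square$

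## 5 Conclusion

For equilibrium constraints over a $C^2$-cone reducible set, an M-multiplier can be confined to the branch given by any direct summand of the critical cone. This holds under MPEC-GCQ if the critical cone is polyhedral, and under linear calmness in general. Under MPEC-GCQ alone, it holds up to an arbitrarily small residual. In the semidefinite case, the limiting normal cone is thereby replaced by the three matrix conditions (2).

For proper critical cones, the admissible branches, the multiplier cone and the range of validity under MPEC-ACQ are all determined exactly. The freedom to choose any branch in the classical complementarity problem is thus explained by the fact that every face of the orthant is a direct summand.
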